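\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Roles}{\mathcal{R}}
\newcommand{\src}{\mathit{src}}

\title{Running Out of Lenses:\\Sharp Thresholds for Perspective Activation\\in Random Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who selects the active perspectives can change which arguments are accepted. Sadowski and Chudziak showed that this can work where every reranking fails, and that deciding whether it works is NP-complete. We determine its reach in random frameworks, under grounded semantics with blocked attacks inverted. There are $k\to\infty$ perspectives of equal size at least $k^2$. Attacks are independent, and an argument expects about $\lambda$ attackers from each perspective. For every priority fixed in advance, activation fails with high probability once $\lambda\ge(1+\varepsilon)\sqrt{\ln k}$. The constant priority attains this bound. For that priority we also find how many mandatory perspectives stop the agent when $\lambda\ge1$. If none is mandatory, counting the target's attackers within its own perspective decides almost all such instances. Reranking reaches further. Its threshold is $\frac12\sqrt{\ln k\ln\ln k}$, with or without activation, and totally ordered value-based audiences gain another factor $\sqrt2$. So in this model activation beats reranking with vanishing probability at every density, while between the thresholds reranking beats activation with high probability.
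\end{abstract}

\section{Introduction}
\label{sec:intro}

A proposal has drawn several objections from its own department. Its sponsor may invite other departments to the review, and hopes that each objection will be answered by one of them. Every invitation carries a risk. The new department may object to the proposal, or to the answers that other guests were meant to supply. A large organisation offers many guest lists, and a contentious one spoils most of them. How much contention can the sponsor overcome?

Sadowski and Chudziak~\cite{lens} formalise the sponsor's move as the choice of an active set of perspectives. They give a four-argument framework whose target is accepted under a partial activation, but under no priority when all perspectives are active. They also prove that the existence of a winning activation is NP-complete for grounded semantics, even with a constant priority. A later paper extends both results~\cite{removal}. These results suggest that activation adds power to reranking and that this power is hard to use. Both rest on frameworks built for the purpose.

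We ask whether the results can be strengthened to typical frameworks, and find that for independent attacks and grounded semantics the picture changes. Let there be $k$ large perspectives, each sending about $\lambda$ attacks to each argument. Every lever in Table~\ref{tab:results} has a sharp threshold in $\lambda$. Below it the agent almost always wins, and above it the agent almost always loses.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
The agent chooses & Threshold for $\lambda$ & Theorem\\
\midrule
the activation; any fixed priority & at most $\sqrt{\ln k}$ & \ref{thm:limit}\\
the activation; constant priority, nothing mandatory & $\sqrt{\ln k}$ & \ref{thm:constant}\\
the priority, with or without the activation & $\frac12\sqrt{\ln k\ln\ln k}$ & \ref{thm:rank}\\
a totally ordered audience (blocked attacks deleted) & $\frac1{\sqrt2}\sqrt{\ln k\ln\ln k}$ & \ref{thm:rank}\\
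\bottomrule
\end{tabular}
\caption{Thresholds for grounded acceptance of the target in the model of Definition~\ref{def:random}.}
\label{tab:results}
\end{table}

The first row is a lower bound on the agent's resources. If arguments have $c=k\lambda$ attackers on average, activation needs about $c/\sqrt{\ln c}$ perspectives, whatever priority was fixed. The second row shows that the bound is tight, and the last two show that reranking needs fewer. We also locate the threshold with mandatory perspectives. For a constant priority and $\lambda=1$, about $\frac12\ln k$ of them are necessary and sufficient to stop the agent.

\section{Random Perspective-Labeled Frameworks}
\label{sec:model}

We use the single-context model of~\cite{lens}. It has a finite set $\Args$ of arguments, attacks $R\subseteq\Args\times\Args$, a set $\Pi$ of perspectives, and a source map $\src\colon\Args\to\Pi$. Given an activation $\rho\subseteq\Pi$ and a priority $\pi\colon\Pi\to\mathbb N$, an attack $(x,y)$ \emph{succeeds} if
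\[
\src(x)\in\rho\quad\text{and}\quad\pi(\src(x))\ge\pi(\src(y)).
\]
It then yields the defeat $(x,y)$. Otherwise it is \emph{blocked} and yields the inverted defeat $(y,x)$, as in~\cite{amgoud}. Arguments inherit the priority and the active or inactive status of their perspective. Two arguments are \emph{linked} if one attacks the other.

An \emph{audience} is a strict total order on $\Pi$, with the perspectives as values~\cite{benchcapon}. It deletes attacks on higher-ranked arguments and keeps the others as defeats. We treat its order as a priority and all perspectives as active. A \emph{regime} is a pair $(\rho,\pi)$ or an audience. In either case an attack yields at most one defeat.

A set is \emph{admissible} if it contains no defeat and defeats every defeater of its members. The \emph{grounded extension} is built from the empty set by repeatedly adding an argument whose defeaters are all defeated already~\cite{dung}. Each intermediate set is admissible. \emph{Accepted} always means belonging to the grounded extension. Given $\pi$ and a mandatory set $M\subseteq\Pi$, a target $t$ is \emph{manipulable} if some $\rho\supseteq M$ accepts it. This is the question of \textsc{Activation-Manipulation} for grounded semantics.

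\begin{definition}[Random framework]
\label{def:random}
There are $k$ perspectives with $m\ge k^2$ arguments each. Every ordered pair of distinct arguments is an attack independently with probability $p=\lambda/m$, where $0<\lambda\le m$. The target $t$, the priority $\pi$ and the mandatory set $M$ are fixed before the attacks are drawn.
\end{definition}

We write $\alpha=\src(t)$ and $L=\ln k$. An attacker of $t$ from $\alpha$ is \emph{friendly}, and $f$ is the number of friendly attackers. It is binomial with parameters $m-1$ and $p$.

\paragraph{Asymptotics.}
Limits are taken as $k\to\infty$, and $m,\lambda,\pi,M$ may depend on $k$ in any way. An event holds \emph{whp} if its probability tends to $1$. The constant $\varepsilon\in(0,1)$ is fixed, and inequalities are claimed for large $k$. When a proof distinguishes ranges of a parameter, we pass to subsequences.

\paragraph{Design choices.}
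The agent sees all attacks before moving. The institution chooses $\pi$ and $M$ without seeing them, as it would choose a standing policy. The condition $m\ge k^2$ keeps the neighbourhood of the target sparse, so that different objections need different defenders.

\section{A Worked Example}
\label{sec:example}

\paragraph{Setup.}
Let $t,y_1,y_2,z$ belong to $\alpha$, let $x_1$ belong to $\beta$, and let $x_2,w$ belong to $\gamma$. The attacks are
\[
(y_1,t),\ (y_2,t),\ (x_1,y_1),\ (x_2,y_2),\ (w,x_1),\ (t,z).
\]

\paragraph{Result 1: no activation accepts $t$ under a constant priority.}\mbox{}

\textit{Proof.} If $\alpha$ is inactive, then $z$ defeats $t$ and has no defeater. If $\alpha$ is active, then $t$ needs both $x_1$ and $x_2$ as active defenders. But then $w$ is active, defeats $x_1$, and has no defeater. \qed

\paragraph{Result 2: the ranking $\beta>\gamma>\alpha$ accepts $t$ with all perspectives active.}\mbox{}

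\textit{Proof.} Only $(w,x_1)$ is blocked. So $x_1$ and $x_2$ have no defeaters, and they defeat $y_1$ and $y_2$. \qed

\medskip
The same effect separates the thresholds. Informally, the freedom to choose one perspective out of $k$ pays for an event of probability $e^{-L}$. Keeping one defender clear of one perspective has probability about $e^{-\lambda}$. With $s$ tied helper perspectives, each defender must stay clear of all $s$. The budget $sL$ then buys $L/\lambda$ defenders, however large $s$ is. With ranked helpers, a defender from the $j$-th must stay clear of only the first $j$. That helper supplies on the order of $L/(\lambda j)$ defenders, and the harmonic sum gains a factor of order $\ln L$. The next three sections make this precise and show that deeper defences do no better.

\section{The Cost of a Defence}
\label{sec:cost}

Very dense frameworks are easy. If $\lambda>5\ln m$, the probability that some argument lacks an incoming or an outgoing attack within its own perspective is at most $2km(1-p)^{m-1}\le2/m$. So whp every argument has a defeater in every regime, and nothing is accepted. In this section, and in all proofs that $t$ is not accepted, we therefore assume $1\le\lambda\le5\ln m$. Put
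\[
\eta=L^{-1/3},\qquad\theta=e^{-(1-6\eta)\lambda},\qquad N^*=\lfloor\eta m/\lambda\rfloor .
\]
Then $\theta\le e^{-0.9\lambda}<0.41$, and $N^*/(kL)\to\infty$ because $k\le\sqrt m$. A set is \emph{small} if it has fewer than $N^*$ members.

There are too many regimes to bound each one separately. The next definition lets us keep only part of what a regime demands of an accepted argument.

\begin{definition}[Roles and witnesses]
A \emph{role} is a triple $(\beta,I,O)$ with $\beta\in\Pi$ and $I,O\subseteq\Pi$. Its \emph{degree} is $|I|+|O|$. An argument $x$ of $\beta$ may play this role. The \emph{threats} to $x$ are then the pairs $(y,x)$ with $\src(y)\in I$ and the pairs $(x,y)$ with $\src(y)\in O$. We say that $y$ \emph{threatens} $x$ if some attack between them is a threat to $x$, and that $x$ \emph{answers} $y$ if some attack between them is not a threat to $x$.

A \emph{position} over a set $\Roles$ of roles is a set $E$ of arguments, each playing one role from $\Roles$. Its degree is the sum of their degrees. It is \emph{closed} if it contains no attack and every outsider that threatens a member is answered by a member. A closed position is a \emph{witness} for $x$ if it can be listed as $x_1=x,x_2,\dots,x_N$, with distinct outsiders $y_2,\dots,y_N$, so that $y_i$ threatens one of $x_1,\dots,x_{i-1}$ and $x_i$ answers $y_i$.

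A \emph{partial witness} is defined like a witness for $t$, with three changes: $t$ plays $(\alpha,\{\alpha\},\emptyset)$ whether or not this role is in $\Roles$, threats to $t$ need no answer, and $t$ does not count towards the degree.
\end{definition}

The \emph{load} of $\Roles$ is $(16\lambda/\eta)\sum_{\tau\in\Roles}e^{-\eta\lambda\deg\tau}$.

\begin{lemma}
\label{lem:count}
Fix a set $\Roles$ of load at most $1$, an argument $x$, and a real $T\ge0$. Over $\Roles$:
\begin{enumerate}
\item[(a)] a closed position with exactly $N^*$ members exists with probability at most $2^{-N^*}$;
\item[(b)] a small witness for $x$ of degree at least $T$ exists with probability at most $\theta^T$;
\item[(c)] a small partial witness of degree at least $T$ exists with probability at most $2e^{\eta\lambda}\theta^T$.
\end{enumerate}
The same holds if $\eta=1/12$ is used in the definitions of $\theta$, $N^*$ and the load.
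\end{lemma}

\textit{Proof.} Fix a position $E$ with $N\le N^*$ members and degree $\Delta$, and a set $Y$ of at most $N$ outsiders. For $y\notin E\cup Y$, let $h_y$ count the threats among the $2N$ ordered pairs between $y$ and $E$. Call $y$ \emph{fatal} if exactly one of these pairs is an attack and that pair is a threat. A closed position has no fatal outsider. The outsiders are fatal independently, with probability $h_yp(1-p)^{2N-1}\ge(1-2\eta)ph_y$. Also $\sum_yh_y\ge(m-2N)\Delta\ge(1-2\eta)m\Delta$. Hence
\begin{equation}
\label{eq:fatal}
\Pr[\text{no }y\notin E\cup Y\text{ is fatal}]\le e^{-(1-4\eta)\lambda\Delta}.
\end{equation}

For (a), take $Y=\emptyset$ and sum over positions with $N=N^*$. Since $1-4\eta\ge\eta$ and $N^*\ge\eta m/(2\lambda)$, the sum is at most
\[
\frac1{N^*!}\Bigl(\frac{\eta m}{16\lambda}\Bigr)^{N^*}\le(e/8)^{N^*}\le2^{-N^*}.
\]

For (b), turn a witness into a rooted tree by making $x_i$ a child of an earlier member that $y_i$ threatens. Label the nodes with their arguments and roles. Label each edge with one threatening and one answering attack. There are at most $4^{N-1}$ ordered rooted trees on $N$ nodes. Fix one, with $c_i$ children at node $i$, and fix roles of degrees $g_1,\dots,g_N$. For each child of node $i$ there are at most $m$ choices of its argument, $mg_i$ choices of the threat, and two choices of the answer. These $2(N-1)$ pairs are distinct, so they are all attacks with probability $p^{2(N-1)}$. This is independent of the event in~\eqref{eq:fatal} with $Y=\{y_2,\dots,y_N\}$.

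Each labelled tree has $\prod_ic_i!$ orderings, so we may divide by this number. Using $z^c/c!\le\eta^{-c}e^{\eta z}$ and $\sum_ic_i=N-1$, the fixed tree and roles contribute at most
\[
(2\lambda)^{N-1}\prod_{i=1}^N\frac{(\lambda g_i)^{c_i}}{c_i!}e^{-(1-4\eta)\lambda g_i}
\le\Bigl(\frac{2\lambda}{\eta}\Bigr)^{N-1}\prod_{i=1}^N\theta^{g_i}e^{-\eta\lambda g_i}.
\]
Summing over trees and over roles with $\sum_ig_i\ge T$ gives at most
\[
\theta^T\sum_{N\ge1}\Bigl(\frac{8\lambda}{\eta}\Bigr)^{N-1}\Bigl(\frac{\eta}{16\lambda}\Bigr)^N\le\theta^T.
\]

For (c), count only threats to members other than $t$ in $h_y$ and in the definition of a fatal outsider. The root has a fixed role of degree one, and its factor in the last product becomes $e^{\eta\lambda}$. The sum is at most $e^{\eta\lambda}\theta^T\sum_{N\ge1}2^{-(N-1)}$. \qed

\paragraph{From acceptance to witnesses.}
A role is \emph{sound} for a regime if every attack that is a threat to its player yields a defeat on that player. It is \emph{exact} if these are the only attacks that do. Under $(\rho,\pi)$, the exact role of $\beta$ has
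\[
I=\{\gamma\in\rho:\pi(\gamma)\ge\pi(\beta)\},\qquad
O=\begin{cases}\{\gamma:\pi(\gamma)>\pi(\beta)\}&\text{if }\beta\in\rho,\\ \Pi&\text{if }\beta\notin\rho.\end{cases}
\]
Under an audience, $I$ consists of $\beta$ and all higher perspectives, and $O=\emptyset$. We use four facts.
\begin{enumerate}
\item[(F1)] A defeater of an active argument has at least the priority of that argument.

\item[(F2)] Exact roles have degree at least $1$, and at least $k$ for an inactive perspective. At most $g$ of them have degree at most $g$. Indeed, for $g<k$ these perspectives are active, and the set $I$ of a lowest one contains them all.

\item[(F3)] An admissible set with sound roles is closed, because a member that defeats $y$ answers $y$. Suppose $\Roles$ has a sound role for every perspective and no closed position has $N^*$ members. Then the grounded extension is small, since it is built one argument at a time.

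\item[(F4)] A witness for $x$ can be \emph{grown} inside any admissible set $E\ni x$. Start with $\{x\}$. While some $y$ threatens a current member and no current member defeats $y$, add a member of $E$ that does. This works whenever the members reached play sound roles, and it uses no $y$ twice. With exact roles the result is admissible.
\end{enumerate}

Loads are easy to check. We have $16z/\eta\le e^{\eta z/2}$ for all $z\ge\sqrt L/4$. Thus
\begin{equation}
\label{eq:load}
\text{if $\lambda g\ge\sqrt L/4$, then up to $g$ roles of degree $g$ have load at most $e^{-\eta\lambda g/2}$.}
\end{equation}
By (F2) and a geometric sum, the exact roles of a regime have load $O(\eta^{-1}e^{-L^{1/6}/8})=o(1)$, provided that each of their degrees $g$ satisfies $\lambda g\ge\sqrt L/4$.

\begin{lemma}
\label{lem:apart}
Fix $B\subseteq\Pi$ and an integer $0\le\ell\le2L$. Whp the following holds. If $t$ has at least $\ell$ attackers from $B$, and $y_1,\dots,y_\ell$ are the first in a fixed order, then $t$ attacks none of them and no argument other than $t$ is linked to two of them.
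\end{lemma}

\textit{Proof.} Condition on the attacks on $t$. The failure probability is at most $\ell p+\ell^2km(2p)^2=O((\ln m)^4/\sqrt m)$. \qed

\medskip
On this event, if the attacks $(y_i,t)$ succeed, then defeating all the $y_i$ takes $\ell$ distinct arguments other than $t$.

\section{Activation Manipulation}
\label{sec:activation}

For $B\subseteq\Pi$, let $d_B$ count the attackers of $t$ from $B$. We first bound how many attackers an activation can overcome, and then construct activations that match the bound.

\begin{proposition}
\label{prop:upper}
Let $\lambda\ge1$. Suppose that either (A) $\pi$ is constant and $B=M\cup\{\alpha\}$, or (B) $\pi$ is arbitrary and $B=\{\alpha\}$. Put $u=|B|$ and assume $u\lambda\ge\sqrt L/2$. Then whp, if $t$ is manipulable,
\[
(1-6\eta)\lambda(u+d_B)<L.
\]
\end{proposition}

\textit{Proof.} Let $\ell$ be the least nonnegative integer with $(1-6\eta)\lambda(u+\ell)\ge L$. Then $\ell\le2L$ and $\theta^{u+\ell}\le1/k$. We must show that whp $t$ is not manipulable or $d_B<\ell$. We work on the event of Lemma~\ref{lem:apart}.

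\emph{Inactive arguments.} For $\rho\supseteq M$, every exact role has degree at least $u/2$. In case (B) this follows from (F2). In case (A) the degree is at least $k$, or it equals $|\rho|\ge\max(1,u-1)$. So the exact roles have load $o(1)$. Apply Lemma~\ref{lem:count}(a), and Lemma~\ref{lem:count}(b) with $x=t$ and $T=k$, to every $\rho\supseteq M$. The total failure probability is at most $2^k(2^{-N^*}+\theta^k)=o(1)$. By (F2)--(F4), whp every winning activation has a small admissible set that contains $t$ and has only active members.

\emph{Case (A).} Suppose $t$ is manipulable and $d_B\ge\ell$. Over all $\rho\supseteq M$, choose a smallest admissible set $E\ni t$ with only active members. It is small. Let $S=\src(E)\setminus B$ and $s=|S|$. Under a constant priority, the defeaters of an active argument are exactly its active attackers. So $E$ stays admissible when $\rho$ shrinks to $B\cup S$. By minimality and (F4), $E$ is a witness for $t$ over the roles $(\beta,B\cup S,\emptyset)$ with $\beta\in B\cup S$. These have load $o(1)$ by~\eqref{eq:load}.

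The set $E$ has at least $\max(\ell,s)+1$ members. So its degree is at least
\[
(u+s)(\max(\ell,s)+1)\ge s(u+\ell)+u+s.
\]
There are at most $k^s$ choices of $S$. By Lemma~\ref{lem:count}(b), such a witness exists with probability at most
\[
\sum_{s\ge0}k^s\theta^{s(u+\ell)+u+s}\le\sum_{s\ge0}\theta^{u+s}=o(1).
\]

\emph{Case (B).} Now $\lambda\ge\sqrt L/2$. Let $H$ be the set of perspectives strictly above $\alpha$, and let $r=|H|$.

First suppose $r\ge L$. Give the perspectives in $H$ their exact roles, and give every other $\beta$ the role $(\beta,\emptyset,H)$. These roles are sound, since attacks on higher arguments are always inverted. They depend only on $\rho\cap H$. Their load is at most $o(1)+ke^{-\eta\lambda r/2}=o(1)$. Every witness for $t$ over them has degree at least $r$. By (F3), (F4) and Lemma~\ref{lem:count}, the target is manipulable with probability at most $2^r(2^{-N^*}+\theta^r)=o(1)$.

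Now suppose $r<L$. The roles $\Roles_H=\{(\beta,\{\beta\},\emptyset):\beta\in H\}$ have load at most $Le^{-\eta\lambda/2}=o(1)$. Let $Z$ be the set of arguments that have a small witness over $\Roles_H$. It depends only on attacks among arguments from $H$, and it contains each of these arguments with probability at most $\theta$. So the expected number of links between $Z$ and friendly attackers is at most
\[
mp\cdot rm\cdot2p\cdot\theta=2\lambda^2r\theta\le8\lambda^4\theta=o(1).
\]
Assume that there is no such link.

Suppose $\rho$ wins and $f\ge\ell$. Take a small admissible set $E\ni t$ with only active members. Let $S$ consist of the active perspectives tied with $\alpha$, including $\alpha$, and put $s=|S|$. Add the roles $(\beta,S,\emptyset)$ for $\beta\in S$ to $\Roles_H$. The load is still $o(1)$, and the roles of active perspectives are sound.

By (F1), a witness grown from a member of $E$ with source in $H$ stays within $H$. Hence every such member lies in $Z$, and none of them defeats a friendly attacker. Likewise, a witness grown from $t$ stays within $S\cup H$. It must contain $t$ and $\ell$ further members from $S$, so its degree is at least $s(\ell+1)$. Summing Lemma~\ref{lem:count}(b) over $S$ bounds the probability by
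\[
\sum_{s\ge1}\binom{k-1}{s-1}\theta^{s(\ell+1)}\le\sum_{s\ge1}\binom{k-1}{s-1}k^{-s}\le\frac ek,
\]
which tends to zero. \qed

\begin{theorem}
\label{thm:limit}
For every priority and every mandatory set fixed in advance, if $\lambda\ge(1+\varepsilon)\sqrt{\ln k}$, then whp $t$ is not manipulable.
\end{theorem}

\textit{Proof.} By Chebyshev's inequality, whp $f=(1+o(1))\lambda$. Then $(1-6\eta)\lambda(1+f)\ge L$, and Proposition~\ref{prop:upper}(B) applies. \qed

\medskip
The matching construction invites one perspective for each objection. The guests must spare each other's defenders, so we look for a clique in a random graph. The calculation is the classical second moment argument for cliques~\cite{bollobas}.

From here on, $a=(1-p)^m$. When $1/L\le\lambda\le L$, we have $pL\le1$ and
\begin{equation}
\label{eq:a}
a\ge e^{-(1+p)\lambda},\qquad1-a\ge1-e^{-\lambda}\ge1/(2L).
\end{equation}

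\begin{proposition}
\label{prop:lower}
Let $\pi$ be constant, $\lambda\ge1/L$, $B=M\cup\{\alpha\}$ and $u=|B|$. Then whp, if $\lambda(u+d_B+2)\le(1-\eta)L$, the target is manipulable.
\end{proposition}

\textit{Proof.} Condition on the attackers $y_1,\dots,y_d$ of $t$ from $B$, and assume the inequality. Then $\lambda\le L$ and $u,d\le L^2$. If $d=0$, the activation $B$ wins. Otherwise take disjoint groups $Q_1,\dots,Q_d\subseteq\Pi\setminus B$, each of size at least $k/(2L^2)$. Call $\beta\in Q_i$ \emph{usable} if:
\begin{itemize}
\item no argument of $\beta$ attacks $t$;
\item some argument of $\beta$ attacks $y_i$;
\item the first such argument, $x_\beta$, has no attacker from $B\cup\{\beta\}$.
\end{itemize}
Different perspectives are usable independently, each with probability at least $(1-a)a^{u+2}$. So each group expects at least $2K$ usable perspectives, where $K=ka^{u+2}/(8L^3)$. By~\eqref{eq:a},
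\[
K\ge Ka^d\ge e^{\eta L-1}/(8L^3)\ge L^3.
\]
By Chebyshev's inequality, some group has fewer than $K$ with probability at most $2d/K\le2/L$. Otherwise keep $\lceil K\rceil$ usable perspectives in each group.

Call kept perspectives $\beta,\gamma$ from different groups \emph{compatible} if no argument of $\beta$ attacks $x_\gamma$ and no argument of $\gamma$ attacks $x_\beta$. None of these pairs has been examined. So the compatibility events are independent, each with probability $a^2$. Let $X$ count the pairwise compatible choices of one perspective from each group. Two choices that agree in $j$ groups share $\binom j2$ conditions. Hence
\[
\frac{\mathbb E[X^2]}{\mathbb E[X]^2}\le\sum_{j=0}^d\binom djK^{-j}a^{-j(j-1)}\le\Bigl(1+\frac1{Ka^d}\Bigr)^d\le e^{1/L}.
\]
By Cauchy--Schwarz, $X>0$ with probability at least $e^{-1/L}$. Activate $B$ and a compatible choice $\beta_1,\dots,\beta_d$. The defeaters of $t$ are exactly the $y_i$. Each $x_{\beta_i}$ defeats $y_i$ and has no defeater. So $t$ is accepted. \qed

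\begin{theorem}
\label{thm:constant}
Let $\pi$ be constant.
\begin{enumerate}
\item[(i)] Let $\lambda\ge1$ and $u=|M\cup\{\alpha\}|$. If $u\lambda(\lambda+1)\le(1-\varepsilon)\ln k$, then whp $t$ is manipulable. If $u\lambda(\lambda+1)\ge(1+\varepsilon)\ln k$, then whp it is not.
\item[(ii)] Let $M=\emptyset$ and let $\lambda$ be arbitrary. Then whp $t$ is manipulable if and only if $\lambda f\le\ln k$.
\item[(iii)] Let $M=\emptyset$ and $\lambda=(\ln k)^{1/2}+x(\ln k)^{1/4}$ for a fixed real $x$. The probability that $t$ is manipulable tends to $\Phi(-2x)$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

\textit{Proof.} (i) Put $B=M\cup\{\alpha\}$ and $\mu=u\lambda(\lambda+1)$. The variable $\lambda(u+d_B)$ has mean $(1-o(1))\mu$ and variance at most $u\lambda^3\le\mu^{3/2}$. If $\mu\le(1-\varepsilon)L$, then $\lambda\le\sqrt L$, and whp the inequality of Proposition~\ref{prop:lower} holds. If $\mu\ge(1+\varepsilon)L$, then $(u\lambda)^2\ge\mu/2\ge L/2$. So Proposition~\ref{prop:upper}(A) applies, and whp its inequality fails.

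(ii) If $\lambda<1/L$, then whp $f=0$ and the activation $\{\alpha\}$ wins. If $1/L\le\lambda\le\sqrt L/2$, then whp $\lambda(f+3)\le L/2$, and Proposition~\ref{prop:lower} applies. If $\lambda\ge2\sqrt L$, then whp $\lambda f>L$, and Theorem~\ref{thm:limit} applies. In the remaining range, the two propositions show that whp the test is correct unless
\[
(1-\eta)\frac L\lambda-3<f<\frac{L}{(1-6\eta)\lambda}.
\]
This interval has length $O(L^{1/6})$. The binomial variable $f$ has standard deviation $\Theta(L^{1/4})$. By the central limit theorem, whp it misses the interval.

(iii) Here $(L/\lambda-\lambda)/\sqrt\lambda\to-2x$. Combine (ii) with the central limit theorem. \qed

\medskip
The construction depends on ties. Without them, the agent loses at any growing density.

\begin{observation}
There is an absolute constant $\lambda_0$ such that, for every injective priority and $\lambda\ge\lambda_0$, the target is manipulable with probability at most $e^{-\lambda/2}+o(1)$.
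\end{observation}

\textit{Proof.} For each $\beta$, take the two roles $(\beta,\{\beta\},\{\gamma:\pi(\gamma)>\pi(\beta)\})$ and $(\beta,\emptyset,\Pi)$. Under every activation one of them is sound. Roles of the first kind have degrees $1,\dots,k$, and those of the second have degree $k$. With $\eta=1/12$, the load is at most $1$ once $\lambda$ exceeds an absolute constant, and $\theta=e^{-\lambda/2}$. Apply (F3), (F4) and Lemma~\ref{lem:count} with $T=1$. \qed

\section{Reranking}
\label{sec:rank}

Now let the agent choose the ranking after seeing the attacks. We call audiences regimes of \emph{type} $\kappa=1$, and pairs $(\rho,\pi)$ regimes of type $\kappa=2$. The number $\kappa$ counts the directions in which a link to a higher active argument is harmful. Put
\[
\lambda_\kappa=\sqrt{\frac{\ln k\,\ln\ln k}{2\kappa}}.
\]

\begin{theorem}
\label{thm:rank}
Let $\kappa\in\{1,2\}$.
\begin{enumerate}
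\item[(i)] If $\lambda\le(1-\varepsilon)\lambda_\kappa$, then whp some regime of type $\kappa$ accepts $t$. For $\kappa=2$ it can be chosen with $\rho=\Pi$ and $\pi$ injective.
\item[(ii)] If $\lambda\ge(1+\varepsilon)\lambda_\kappa$, then whp no regime of type $\kappa$ accepts $t$.
\end{enumerate}
\end{theorem}

\textit{Proof of (i).} If $f=0$, rank $\alpha$ first. This covers $\lambda<1/L$ whp, so assume $\lambda\ge1/L$. Condition on the friendly attackers and split them into batches $Y_1,\dots,Y_s$, as specified below, with $s\le2\sqrt L$. Take disjoint groups $Q_1,\dots,Q_s\subseteq\Pi\setminus\{\alpha\}$ of size at least $k/L$. We choose $\beta_j\in Q_j$ in turn, and use the strict ranking $\beta_1>\dots>\beta_s>\alpha$ with all other perspectives below. Everything is active. The exact role at rank $j$ has degree $g_j=\kappa(j-1)+1$ and depends only on $\beta_1,\dots,\beta_j$.

A candidate $\beta\in Q_j$ is suitable if none of its arguments is linked to $t$, each $y\in Y_j$ has an attacker from $\beta$, and the first such attacker would have no defeater with $\beta$ at rank $j$. These conditions involve pairs with one end in $\beta$ and the other in $\beta,\alpha,\beta_1,\dots,\beta_{j-1}$. The pairs are unexamined and differ between candidates. So the candidates are suitable independently, each with probability at least
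\begin{equation}
\label{eq:suit}
a^2\bigl((1-a)a^{g_j}\bigr)^{|Y_j|}.
\end{equation}
If every step finds a suitable candidate, then the only defeaters of $t$ are friendly, and each is defeated by an undefeated argument. So $t$ is accepted. It suffices to make~\eqref{eq:suit} at least $k^{\delta-1}$ for a fixed $\delta>0$, because some step then fails with probability at most $2\sqrt L\exp(-k^\delta/L)$.

If $\lambda\le\sqrt L/2$, then whp $f\le\sqrt L$. Use a single batch. By~\eqref{eq:a}, the bound~\eqref{eq:suit} is at least $k^{-1/2-o(1)}$.

Otherwise put $C=(1-\varepsilon)L/(\kappa\lambda)\le2\sqrt L$, and allow $|Y_j|\le\lfloor C/j\rfloor$ for $j\le C$. Since $g_j\le\kappa j$, the bound~\eqref{eq:suit} is at least $k^{\varepsilon-1-o(1)}$. We have $\ln C=(\frac12+o(1))\ln L$, so the batches have total capacity at least
\[
C(\ln C-1)=(1-\varepsilon+o(1))\lambda_\kappa^2/\lambda\ge(1-o(1))\lambda_\kappa.
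\]
Whp $f\le(1-\varepsilon/2)\lambda_\kappa$, so all friendly attackers fit. \qed

\medskip
\textit{Proof of (ii).} Put $A=\ln(4k)/((1-6\eta)\lambda)$. Then $\theta^A=1/(4k)$ and $A=(1+o(1))L/\lambda\le\sqrt L/2$. The exact roles of every regime have load $o(1)$. Only the order of the priorities matters, so there are at most $(2k)^k$ regimes of type $\kappa$. Since $(2k)^k2^{-N^*}=o(1)$, whp all their grounded extensions are small. Put $\ell=\lceil\lambda_\kappa\rceil$. Whp $f\ge\ell$, and the first $\ell$ friendly attackers $y_1,\dots,y_\ell$ satisfy Lemma~\ref{lem:apart}.

Suppose some regime of type $\kappa$ accepts $t$. Over all regimes of this type, choose a smallest admissible set $E\ni t$. It is small. Let $S=\src(E)$ and $s=|S|$.

\emph{Few perspectives are used, and all are active.} Move the perspectives outside $S$ below $S$, in a fixed order. If $\kappa=2$, also deactivate them. This creates no defeat on $E$ and removes no defeat by $E$. So $E$ stays admissible. By minimality and (F4), it is a witness over the exact roles of the new regime.

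Such a regime is specified by listing $S$ in order, marking the ties, and marking the active perspectives. So there are at most $(4k)^s$ of them for each $s$. By (F2), the degree of $E$ is at least $s(s+1)/2$, and at least $k$ if some member is inactive. We have
\[
\sum_{s>2A}(4k)^s\theta^{s(s+1)/2}\le\sum_{s\ge1}\theta^{s/2}=o(1),\qquad
\sum_{1\le s\le2A}(4k)^s\theta^k\le2A\theta^{k-2A^2}=o(1).
\]
By Lemma~\ref{lem:count}(b), we may assume that $s\le2A\le\sqrt L$ and that all of $S$ is active.

\emph{Each top segment has a budget.} There are at most $(2k)^j$ rankings, with ties, of $j$ perspectives. For each one, take the exact roles that these $j$ perspectives have when they are active and strictly above all others. By Lemma~\ref{lem:count}(c), the probability that some ranking has a small partial witness of degree at least $jA+2$ is at most
\[
\sum_{j\ge1}(2k)^j\cdot2e^{\eta\lambda}\theta^{jA+2}=2e^{\eta\lambda}\theta^2=o(1).
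\]
Assume that none does.

Divide $S$ into its $q$ priority levels, from the top. Let $j_i$ be the number of perspectives in the first $i$ levels, with $j_0=0$ and $j_q=s$. An exact role at level $i$ has degree
\[
g_i=j_i=i\quad\text{if }\kappa=1,\qquad g_i=j_{i-1}+j_i\quad\text{if }\kappa=2.
\]
Choose defenders $z_1,\dots,z_\ell\in E$, where $z_h$ defeats $y_h$. They are distinct and differ from $t$. Let $T_i$ be the total degree of the defenders in the first $i$ levels, with $T_0=0$.

We claim that $T_i\le j_iA+2$. Start with $t$ and the defenders in the first $i$ levels, attaching each $z_h$ to $t$ through $y_h$. Grow this set inside $E$ as in (F4), ignoring further threats to $t$. By (F1), a defeater of a member in the first $i$ levels lies in those levels. It is therefore active, and its own defeaters lie there too. So all added members come from the first $i$ levels. The result is a small partial witness of degree at least $T_i$ for a ranking of $j_i$ perspectives. This proves the claim.

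\emph{The budgets do not cover $\ell$ defenders.} Level $i$ holds $(T_i-T_{i-1})/g_i$ defenders. Since $g_i$ increases, summation by parts gives
\[
\ell=\frac{T_q}{g_q}+\sum_{i<q}T_i\Bigl(\frac1{g_i}-\frac1{g_{i+1}}\Bigr)\le2+A\sum_{i=1}^q\frac{j_i-j_{i-1}}{g_i}.
\]
The first term of the last sum is $1$. Each later term is at most $\kappa^{-1}\ln(j_i/j_{i-1})$. For $\kappa=1$ this is $1/i\le\ln(i/(i-1))$, and for $\kappa=2$ it is $(z-1)/(z+1)\le\frac12\ln z$ for $z\ge1$. Using $s\le\sqrt L$, we obtain
\[
\ell\le2+A\Bigl(1+\frac{\ln L}{2\kappa}\Bigr)=2+(1+o(1))\frac{\lambda_\kappa^2}{\lambda}<\lambda_\kappa.
\]
This contradicts the choice of $\ell$. \qed

\begin{corollary}
\label{cor:reverse}
Fix any priority and mandatory set in advance. Say that \emph{reranking wins} if $t$ is accepted both by some audience and by some injective priority with all perspectives active.
\begin{enumerate}
\item[(i)] For every $\lambda$, the probability that $t$ is manipulable and reranking does not win tends to $0$.
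\item[(ii)] If $(1+\varepsilon)\sqrt{\ln k}\le\lambda\le\frac{1-\varepsilon}2\sqrt{\ln k\ln\ln k}$, then whp reranking wins and $t$ is not manipulable.
\end{enumerate}
\end{corollary}

\textit{Proof.} For (i), use Theorem~\ref{thm:rank}(i) when $\lambda\le2\sqrt L$ and Theorem~\ref{thm:limit} otherwise. For (ii), both apply. \qed

\section{Discussion}
\label{sec:discussion}

The closest work is that of Sadowski and Chudziak~\cite{lens,removal}, to whom the model, the decision problem and the attention to attacks within the target's perspective are due. Their example separates activation from reranking under grounded as well as preferred semantics. Corollary~\ref{cor:reverse} shows that the grounded separation cannot be extended to a positive fraction of our random frameworks, and that the opposite one can. It concerns acceptance of the target, and does not address their separation of entire outcomes. Their hardness result has a similar limit. With a constant priority and nothing mandatory, Theorem~\ref{thm:constant}(ii) decides almost every instance by one count, even inside the critical window.

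The treatment of blocked attacks matters. Under a constant priority, deletion and inversion give active arguments the same grounded status~\cite[Proposition~5]{removal}. So Theorem~\ref{thm:constant}(i) also holds under deletion when $\alpha\in M$. Theorem~\ref{thm:limit} does not. Take $M=\{\alpha\}$ and an injective priority with $\alpha$ last. In the proof of Theorem~\ref{thm:rank}(i), choose the groups $Q_j$ in decreasing order of priority, and activate only $\alpha$ and the $\beta_j$. Under deletion this wins whp up to $(1-\varepsilon)\lambda_1$. Inversion stops the strategy, because the target's own attacks on higher perspectives count against it even when those perspectives are inactive.

Three other lines of work are related. Acceptance by some audience has been studied in the worst case~\cite{kim}, and sampling of small context-dependent frameworks suggests that audiences rarely reproduce a random defeat function~\cite{contexts}. Grounded acceptance without any lever corresponds to a two-player game on the attack graph, whose phase transitions on random trees are analysed by Holroyd and Martin~\cite{holroyd}. Our problem adds a choice among exponentially many dependent defeat graphs. Finally, the idea of setting worst-case hardness against a threshold for random instances comes from the study of manipulation in voting; see~\cite{mossel}. We know of no earlier threshold theorem for activations or audiences.

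Several questions are left. Our results are asymptotic, and the factor $\sqrt{\ln\ln k}$ grows too slowly to say much about small panels. The lower bounds use the stepwise construction of the grounded extension. They do not exclude large admissible sets, so credulous preferred and stable acceptance may behave differently. Theorem~\ref{thm:rank}(ii) does not cover partially ordered audiences. Finally, if perspectives are much smaller than we assume, one defender can answer several objections. It would be useful to know how the thresholds move in that range.

\end{document}
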